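\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm,nohead]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{On the width-independence of the Frank--Wolfe algorithm for monotone optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
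\maketitle

\begin{abstract}
The usual complexity bounds for the Frank--Wolfe algorithm grow with the curvature constant, which can be arbitrarily large compared with the optimal value. We remove this dependence for problems whose constraint set, bounded or not, lies in a cone, and whose gradient is an order-preserving map of bounded degree into the dual cone. For convex problems of this kind in $\R^n$, the classical algorithm with line search reaches relative error $\varepsilon$ in $O(n/\varepsilon)$ iterations, plus a term in which the data appear only inside logarithms. The leading term is sharp. For convex polynomials with nonnegative coefficients over $0/1$ polytopes and their dominants, the bound contains no numerical data at all. In particular, for traffic assignment with $m$ links, $r$ origin--destination pairs and latencies of fixed degree with nonnegative coefficients, $O(m/\varepsilon+(mr)^2\ln^2(2mr))$ iterations suffice from every starting flow. In contrast, the fully corrective variant can need $2^{\Omega(m)}$ iterations to come within a factor of two of the optimum.
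\end{abstract}

\section{Introduction}

The {\it Frank--Wolfe algorithm} \cite{FW,LP} minimizes a differentiable function $f$ over a convex set $C$ by solving one linear problem over $C$ per iteration. It has been a standard method for traffic assignment since \cite{LMP}, and it is widely used in machine learning \cite{Braun,Jaggi}. For convex $f$, its error after $k$ iterations is at most $2C_f/(k+2)$, where the curvature constant $C_f$ is at most the Lipschitz constant $L$ of $\nabla f$ times the squared diameter of $C$ \cite{Jaggi}. This bound may say very little. On a network of two parallel links with unit demand and latencies $1$ and $Mx$, the ratio of $C_f$ to the optimal value is of order $M$. On an unbounded set, $C_f$ is usually infinite.

Ferreira and Sosa \cite{FS} showed that the algorithm is well defined on an unbounded set if $\nabla f$ takes values in the interior of the dual of the asymptotic cone of $C$. For convex $f$ and convergent iterates, they obtained a bound of order $1/k$ whose constant contains $L\sigma^2$, where $\sigma$ is the largest distance between an iterate and the corresponding solution of the linear problem. Other extensions to unbounded sets \cite{DLU,WLM} involve the diameter of an auxiliary compact set. The examples in \cite[Section 4]{FS}, however, have a structure that is not used in that analysis: $C$ lies in a cone $\K$, and $\nabla f$ takes values in the dual cone $\K^*$.

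Our aim is to show that, if $\nabla f$ also preserves the cone order and grows with degree at most $d$, then the unmodified algorithm with line search is {\it width-independent}: the sizes of $C$ and of the coefficients of $f$ affect its iteration count at most polylogarithmically. Every polynomial with nonnegative coefficients has this structure on $\R^n_+$. For convex $f$ and relative error $\varepsilon$, we prove three results.
\begin{itemize}
\item With Wolfe step sizes, the leading term of the iteration count is $O(\nu d^2/\varepsilon)$, where $\nu\le n$ depends only on the cone (Theorem~\ref{th:main}). This is sharp in $\nu$, $d$ and $\varepsilon$ (Proposition~\ref{pr:lower}).
\item For polynomials of fixed degree over $0/1$ sets, with exact line search, the count is bounded in terms of $n$ and $\varepsilon$ alone, from every starting point (Theorem~\ref{th:strong}). This gives the data-free bound for traffic assignment stated in the abstract (Corollary~\ref{co:traffic}).
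\item Minimizing over all previous oracle answers, instead of over a segment, can make the algorithm exponentially slower on the same problems (Proposition~\ref{pr:fc}). Hence, these bounds cannot be derived from the usual one-step descent inequality alone.
\end{itemize}

The closest results on the Frank--Wolfe algorithm are those of Khachiyan \cite{Kh} and of Zhao and Freund \cite{ZF}. Their bounds contain no diameter, but the objective must be built from a logarithmically homogeneous barrier. Here a barrier appears only in the proof. Width-independence is a central notion for packing problems, where it is obtained with specially designed potentials and step sizes \cite{GaKo,GrKh}. In that setting, Bienstock and Raskina \cite{BR} showed that the flow deviation method, which takes Frank--Wolfe steps on a barrier, yields a fully polynomial approximation scheme for maximum concurrent flow. Monotone gradients of bounded degree are used in online covering \cite{Azar}, and Fischer, R\"acke and V\"ocking \cite{FRV} bounded the convergence time of a different traffic dynamics in terms of the elasticity of the latencies. Cutting-plane methods with a linear oracle depend logarithmically on both the data and $\varepsilon$, at a higher cost per iteration; see \cite{HWP}. To our knowledge, no width-independent bound was known for the classical algorithm on the problems above, even for affine latencies.

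We borrow from Garg and K\"onemann \cite{GaKo} the idea of counting iterations through the multiplicative growth of prices. We show that a line search produces such growth by itself, and we measure it on a vector that tracks the {\it reduced} prices. The latter device makes the logarithmic term additive rather than multiplicative.

Section~\ref{sec:pre} fixes the notation and introduces the volume functions used as potentials. Section~\ref{sec:alg} states the algorithm and proves the complexity bounds. Applications and lower bounds are given in Section~\ref{sec:ex}, and final remarks in Section~\ref{sec:con}.

\section{Preliminaries}\label{sec:pre}

Throughout, $\K\ne\{0\}$ is a closed convex cone in $\R^n$ containing no line, and $\K^*$ is its positive dual cone. Thus $u\in\inte\K^*$ if and only if $\ip up>0$ for all $p\in\K\setminus\{0\}$. We write $x\preceq y$ for $y-x\in\K$, and $u\preceq_*v$ for $v-u\in\K^*$. The canonical unit vectors are denoted by $e^i$. We study the problem
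\begin{equation}\label{eq:mp}
{\rm Minimize}_{x\in C}\ f(x),
\end{equation}
where $C\subset\K$ is nonempty, closed and convex, and $f$ is continuously differentiable with $f(0)=0$. As we measure relative errors, we suppose that $f^*:=\inf_Cf>0$. The letter $c$ denotes absolute constants, and $c_d$ denotes constants depending only on $d$. Arithmetic is exact.

\begin{definition}
Let $\nu\ge1$. A {\it $\nu$-volume} for $\K$ is a function $V:\inte\K^*\to(0,\infty)$ such that $V(su)=s^\nu V(u)$ for $s>0$, and
\begin{equation}\label{eq:vol}
\frac{V(u+w)}{V(u)}\ge1+\frac{\ip wp}{\ip up},\qquad\forall\,u\in\inte\K^*,\ w\in\K^*,\ p\in\K\setminus\{0\}.
\end{equation}
\end{definition}

In particular, a $\nu$-volume is nondecreasing for $\preceq_*$. The general construction below uses the characteristic function of a cone, whose role as a barrier is studied in \cite{Gu}.

\begin{lemma}\label{le:vol}
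The cone $\K$ has a $\nu$-volume with $\nu=\dim\K\le n$. For the cone of positive semidefinite $q\times q$ matrices, the determinant is a $q$-volume.
\end{lemma}
\begin{proof}
Let $\Phi(u):=\int_\K e^{-\ip ux}dx$, with Lebesgue measure on the span of $\K$. This function is finite on $\inte\K^*$ and homogeneous of degree $-\dim\K$. Fix a unit vector $p\in\K$. For each $z$ in the orthogonal projection $Z$ of $\K$ onto $p^\perp$, the line $z+\R p$ meets $\K$ in a half-line $b(z)+\R_+p$ with $b(z)\in\K$. By Fubini's theorem,
\[
\ip up\,\Phi(u)=\int_Ze^{-\ip u{b(z)}}dz .
\]
The right-hand side does not increase when $w\in\K^*$ is added to $u$. This is \eqref{eq:vol} for $V=1/\Phi$.

For matrices, let $\mu$ be the largest eigenvalue of $u^{-1/2}wu^{-1/2}$. Then $\det(u+w)/\det u\ge1+\mu$, and $\ip wp\le\mu\ip up$ because $\mu u-w$ is positive semidefinite.
\end{proof}

We also use Markov's inequality: a polynomial $\psi$ of degree at most $d$ satisfies $\max_{[0,\lambda]}|\psi'|\le(2d^2/\lambda)\max_{[0,\lambda]}|\psi|$.

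\section{Frank--Wolfe algorithm}\label{sec:alg}

The assumptions in \cite{FS} are {\bf (A)}, that $\nabla f$ is $L$-Lipschitz on $C$, and {\bf (B)}, that $\nabla f(C)\subset\inte(C_\infty)^*$, where $C_\infty$ is the asymptotic cone of $C$. We do not assume {\bf (A)}. {\it Instead, except in Theorem~\ref{th:el}, we assume in this section that, for some $d\ge1$,}
\begin{description}
\item[(M1)] $0\preceq_*\nabla f(x)\preceq_*\nabla f(y)$ whenever $0\preceq x\preceq y$;
\item[(M2)] $s^d\nabla f(x)\preceq_*\nabla f(sx)$ for all $x\in\K$ and $s\in[0,1]$.
\end{description}

\begin{remark}
On $\K=\R^n_+$, both conditions hold for polynomials of degree at most $d+1$ with nonnegative coefficients, such as the quadratic example in \cite[Section 4]{FS}. They also hold for $\sum_i\int_0^{x_i}\ell_i$ if $\ell_i\ge0$ and $0\le t\ell_i'(t)\le d\,\ell_i(t)$. On a general cone they hold for $\ip ax$ and $\ip ax^{d+1}$ with $a\in\K^*$, for $\ip x{Qx}$ with $Q$ symmetric and $Q\K\subset\K^*$, and for sums of such functions.
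\end{remark}

Fix a parameter $\beta\in(0,1/2]$.

\bigskip\hrule
\begin{algorithm}\label{alg}{\bf Frank--Wolfe algorithm with line search}
\begin{description}
\item[0.] Take $x^0\in C$ and put $k=0$.
\item[1.] With $g^k:=\nabla f(x^k)$, obtain from the linear oracle
\[
p^k\in\argmin_{p\in C}\ip{g^k}p,\qquad G_k:=\ip{g^k}{x^k-p^k}.
\]
\item[2.] {\bf Stop} if $G_k=0$. Otherwise put $x^{k+1}:=x^k+\lambda_k(p^k-x^k)$, where $\lambda_k\in(0,1]$ satisfies
\begin{gather}
f(x^{k+1})\le f(x^k)-\beta\lambda_kG_k,\label{eq:S1}\\
\lambda_k=1\quad\text{or}\quad\ip{\nabla f(x^{k+1})}{p^k-x^k}\ge-G_k/2.\label{eq:S2}
\end{gather}
\item[3.] Increase $k$ by one and return to step {\bf 1}.
\end{description}
\end{algorithm}
\hrule\bigskip

Conditions \eqref{eq:S1} and \eqref{eq:S2} are the usual Wolfe conditions. The algorithm does not use $\K$ or $d$. If $f$ is convex on $C$, then
\begin{equation}\label{eq:gap}
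h_k:=f(x^k)-f^*\le G_k .
\end{equation}
Hence, in that case, $G_k\le\varepsilon f^*$ implies $f(x^j)\le(1+\varepsilon)f^*$ for all $j\ge k$.

\begin{lemma}\label{le:basic}
The function $f$ is nonnegative and nondecreasing for $\preceq$ on $\K$. For $x,p\in\K$ and $s,\lambda\in[0,1]$,
\begin{gather}
f(x)\le\ip{\nabla f(x)}x\le(d+1)f(x),\qquad s^{d+1}f(x)\le f(sx),\label{eq:euler}\\
(1-\lambda)^d\,\nabla f(x)\preceq_*\nabla f\big(x+\lambda(p-x)\big).\label{eq:harnack}
\end{gather}
\end{lemma}
\begin{proof}
The first statement holds because $\nabla f(\K)\subset\K^*$ and $f(0)=0$. To obtain \eqref{eq:euler}, apply {\bf (M1)} and {\bf (M2)} in the formula $f(x)=\int_0^1\ip{\nabla f(tx)}x\,dt$. Finally, $(1-\lambda)x\preceq x+\lambda(p-x)$, so {\bf (M2)} followed by {\bf (M1)} gives \eqref{eq:harnack}.
\end{proof}

\subsection{Well-definedness}

We first verify that suitable step sizes exist, and that exact line search is covered for polynomials.

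\begin{lemma}\label{le:step}
If $G_k>0$, then some $\lambda_k\in(0,1]$ satisfies \eqref{eq:S1} and \eqref{eq:S2} with $\beta=1/2$. If $f$ is a polynomial of degree at most $d+1$ that is convex on $C$, then exact line search on $[0,1]$ satisfies them with $\beta=1/(2d^2)$.
\end{lemma}
\begin{proof}
Let $\psi(t):=\ip{\nabla f(x^k+t(p^k-x^k))}{x^k-p^k}$. Then $\psi(0)=G_k$, and a step $\lambda$ decreases $f$ by $\int_0^\lambda\psi$. For the first claim, take the least $\lambda\in(0,1]$ with $\psi(\lambda)=G_k/2$, or $\lambda=1$ if there is none.

For an exact step $\lambda$, either $\lambda=1$ or $\psi(\lambda)=0$, which gives \eqref{eq:S2}. Convexity yields $0\le\psi\le G_k$ on $[0,\lambda]$. Markov's inequality for $\psi-G_k/2$ then gives $\psi(t)\ge G_k(1-d^2t/\lambda)$ on this interval. Integrating over $[0,\lambda/d^2]$ proves \eqref{eq:S1}.
\end{proof}

The iterates remain in $\mathcal L:=\{x\in C:f(x)\le f(x^0)\}$. Our bounds involve two numbers $\nu$ and $\omega$, which {\it we assume are given by one of the following alternatives.}
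\begin{description}
\item[(W1)] The cone $\K$ has a $\nu$-volume, $\nabla f(C)\subset\inte\K^*$, and $\nabla f(x)\preceq_*e^{\omega}\,\nabla f(y)$ for all $x,y\in\mathcal L$.
\item[(W2)] $\K=\R^n_+$, the linear problems are solvable, and each nonzero entry of each $p^k$ lies in one of $r$ fixed intervals $[D_j,\Delta D_j]$, where $D_j>0$ and $\Delta\ge1$. Here $\nu:=n$ and $\omega:=r\ln(6n\Delta)$.
\end{description}

\begin{remark}\label{re:omega}
The inclusion $\nabla f(C)\subset\inte\K^*$ implies {\bf (B)}, because $C_\infty\subset\K$. It makes the sublevel sets of the linear problems compact, so $p^k$ exists. If $f$ is also convex on $C$, then $\mathcal L$ is compact, and {\bf (W1)} holds with some finite $\omega$.

For an explicit value, suppose that $a:=\nabla f(0)$ satisfies $\ip ap\ge\vartheta\|p\|$ on $\K$ with $\vartheta>0$, and that $\nabla f$ is $L$-Lipschitz on $\K$. For $x\in\mathcal L$ we have $\vartheta\|x\|\le\ip ax\le f(x^0)$, and hence $a\preceq_*\nabla f(x)\preceq_*(1+Lf(x^0)/\vartheta^2)a$. We may therefore take $\omega=\ln(1+Lf(x^0)/\vartheta^2)$, whatever the set $C\subset\K$.
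\end{remark}

\subsection{Potential analysis}

We regard $g^k$ as a vector of prices. By \eqref{eq:harnack}, a short step lowers no price by much, while \eqref{eq:S2} forces the price of $p^k$ to rise. The next lemma limits how often this can happen.

\begin{lemma}\label{le:count}
Let $\delta>0$. Suppose that $G_k\ge8\delta$ and $\lambda_k\le1/(4d)$ for $j\le k<j+T$, and that $\ip{g^k}{x^k}\le S$ for $j\le k\le j+T$. Put $\rho_k:=(1-\lambda_k)^d$ and $\Theta:=\sum_{k=j}^{j+T-1}\ln(1/\rho_k)$. Then
\[
T\ln2\le\nu\Big(\omega+\Theta+\frac{S(1+\Theta)}\delta\Big).
\]
\end{lemma}
\begin{proof}
Relabel the indices so that $j=0$, and define
\[
m_k:=\ip{g^k}{p^k}\in[0,S],\qquad w^k:=g^{k+1}-\rho_kg^k,\qquad b_k:=m_{k+1}-\rho_km_k .
\]
By \eqref{eq:harnack}, $w^k\in\K^*$. Consequently $m_{k+1}\ge\rho_k\ip{g^k}{p^{k+1}}\ge\rho_km_k$, that is, $b_k\ge0$. Since $\lambda_k<1$ and $\rho_k\ge1-d\lambda_k\ge3/4$, condition \eqref{eq:S2} gives
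\begin{equation}\label{eq:rise}
\ip{w^k}{p^k}\ge\ip{w^k}{p^k-x^k}\ge-\tfrac12G_k+\rho_kG_k\ge2\delta .
\end{equation}

{\it Reduced prices.} Define vectors in $\K^*$ by
\[
u^0:=\frac{g^0}{1+m_0/\delta},\qquad z^k:=\rho_ku^k+w^k,\qquad u^{k+1}:=\frac{z^k}{1+b_k/\delta}.
\]
We claim that
\begin{equation}\label{eq:inv}
u^k\preceq_*g^k,\qquad\ip{u^k}p\le\big(\ip{g^k}p-m_k\big)+\delta,\quad\forall\,p\in C .
\end{equation}
The term in parentheses is nonnegative. For $k=0$, the claim follows on dividing $\ip{g^0}p=(\ip{g^0}p-m_0)+m_0$ by $1+m_0/\delta$. If it holds for $k$, then $z^k\preceq_*g^{k+1}$ and
\[
\ip{z^k}p\le\ip{g^{k+1}}p-\rho_km_k+\delta=\big(\ip{g^{k+1}}p-m_{k+1}\big)+\delta+b_k .
\]
Division by $1+b_k/\delta$ proves it for $k+1$. Taking $p=p^k$ in \eqref{eq:inv}, we find
\begin{equation}\label{eq:small}
\ip{\rho_ku^k}{p^k}\le\delta .
\end{equation}

{\it The potential.} We next construct a function $\Psi$ such that
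\begin{equation}\label{eq:Psi}
\Psi(su)\ge\Psi(u)+\nu\ln s\ \ (0<s\le1),\qquad\Psi(z^k)\ge\Psi(\rho_ku^k)+\ln2,\qquad\Psi(u^T)\le\Psi(g^0)+\nu\omega .
\end{equation}
Under {\bf (W1)}, all $u^k$ and $z^k$ lie in $\inte\K^*$, and we take $\Psi=\ln V$. The first property is homogeneity. The second follows from \eqref{eq:vol}, \eqref{eq:rise} and \eqref{eq:small}. The third follows from $u^T\preceq_*g^T\preceq_*e^\omega g^0$.

Under {\bf (W2)}, we take
\[
J:=\bigcup_{l=1}^r\Big[\frac\delta{2n\Delta D_l},\frac{3\delta}{D_l}\Big],\qquad\Psi(u):=\sum_{i=1}^n\int_{J\cap[0,u_i]}\frac{dt}t .
\]
Each summand is nondecreasing and $1$-Lipschitz in $\ln u_i$, with values in $[0,\omega]$. This gives the first and third properties. By \eqref{eq:rise} and \eqref{eq:small}, some index $i$ satisfies $(w^k_i-\rho_ku^k_i)p^k_i\ge\delta/n$. Put $t:=2\rho_ku_i^k+\delta/(np_i^k)$. Then
\[
\rho_ku^k_i\le t/2<t\le z_i^k,\qquad\delta/n\le t\,p^k_i\le3\delta .
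\]
As $p_i^k\in[D_l,\Delta D_l]$ for some $l$, the interval $[t/2,t]$ is contained in $J$. Thus, in passing from $\rho_ku^k$ to $z^k$, the $i$-th summand gains at least $\ln2$ and no summand decreases. This is the second property.

{\it The count.} From \eqref{eq:Psi} and $\ln(1+t)\le t$ we obtain $\Psi(u^0)\ge\Psi(g^0)-\nu m_0/\delta$ and
\[
\Psi(u^{k+1})\ge\Psi(u^k)+\ln2-\nu\ln(1/\rho_k)-\nu b_k/\delta .
\]
Sum these inequalities and apply the third property in \eqref{eq:Psi}. The lemma follows because
\[
m_0+\sum_{k<T}b_k=m_T+\sum_{k<T}(1-\rho_k)m_k\le S(1+\Theta).\qedhere
\]
\end{proof}

We now remove the restriction on the step sizes. Convexity is still not needed.

\begin{proposition}\label{pr:phase}
Suppose that $G_k\ge\gamma>0$ for $j\le k<j+N$, that $f(x^j)\le F$, and that $f(x^j)-f(x^{j+N})\le R$. Then
\[
N\le12\,\nu\Big(1+\frac{dR}{\beta\gamma}\Big)\Big(1+\omega+\frac{16dF}\gamma\Big).
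\]
\end{proposition}
\begin{proof}
By \eqref{eq:S1}, the $N$ step sizes add up to at most $\Lambda:=R/(\beta\gamma)$. At most $4d\Lambda$ of them exceed $1/(4d)$, and the remaining indices form at most $1+4d\Lambda$ blocks of consecutive integers. By \eqref{eq:euler}, Lemma~\ref{le:count} applies to each block with $\delta=\gamma/8$ and $S=2dF$. Within the blocks we have $\ln(1/\rho_k)\le\frac43d\lambda_k$, so the numbers $\Theta$ add up to at most $\frac43d\Lambda$. With $M:=1+\omega+S/\delta$, we conclude that
\[
N\le4d\Lambda+\frac{\nu M}{\ln2}\Big(1+4d\Lambda+\frac43d\Lambda\Big)\le12\,\nu M(1+d\Lambda).\qedhere
\]
\end{proof}

\subsection{Iteration-complexity analysis}

Our main result follows by applying Proposition~\ref{pr:phase} on successive scales.

\begin{theorem}\label{th:main}
Assume {\bf (M1)}, {\bf (M2)}, and either {\bf (W1)} or {\bf (W2)}. Let $\varepsilon\in(0,1]$.
\begin{description}
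\item[(i)] If $f$ is convex on $C$, then $f(x^k)-f^*\le G_k\le\varepsilon f^*$ for some
\[
k\le\frac{c\,\nu d}\beta\left(\frac d\varepsilon+(d+\omega)\ln\frac{2f(x^0)}{\varepsilon f^*}\right).
\]
\item[(ii)] Without convexity, $G_k\le\varepsilon f(x^k)$ for some
\[
k\le\frac{c\,\nu d}{\beta\varepsilon}\Big(\frac d\varepsilon+\omega\Big)\ln\frac{2f(x^0)}{f^*}.
\]
\end{description}
\end{theorem}
\begin{proof}
Take $R=2\gamma$ and $F=f^*+2\gamma$ in Proposition~\ref{pr:phase}. It shows that a run of consecutive indices with $h_k\le2\gamma$ and $G_k\ge\gamma$ has length at most
\begin{equation}\label{eq:N}
N(\gamma):=12\,\nu\Big(1+\frac{2d}\beta\Big)\Big(1+\omega+32d+\frac{16df^*}\gamma\Big).
\end{equation}
For (i), let $\gamma_i:=2^i\varepsilon f^*$, and consider the indices before the first one with $G_k\le\gamma_0$. Recall that $h_k$ decreases. At most $N(\gamma_0)$ of these indices have $h_k\le2\gamma_0$. For $i\ge1$, by \eqref{eq:gap}, at most $N(\gamma_i)$ of them have $\gamma_i<h_k\le2\gamma_i$, and there are none if $\gamma_i\ge f(x^0)$. Summing over $i$ proves (i).

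For (ii), consider the indices before the first one with $G_k\le\varepsilon f(x^k)$. To those with $F/2<f(x^k)\le F$, apply Proposition~\ref{pr:phase} with $\gamma=\varepsilon F/2$ and $R=F$. There are at most $12\nu(1+2d/(\beta\varepsilon))(1+\omega+32d/\varepsilon)$ of them. It remains to sum over the values $F=2^{-i}f(x^0)\ge f^*$.
\end{proof}

If the oracle returns $0/1$ vectors, then {\bf (W2)} holds with $\omega=\ln(6n)$, and the data enter only through $f(x^0)/f^*$. With exact line search, this ratio can be eliminated as well.

\begin{theorem}\label{th:strong}
Let $P\subset\{0,1\}^n$, let $C$ be $\conv P$ or $\conv P+\R^n_+$, and let the oracle return points of $P$. Let $f$ be a polynomial of degree at most $d+1$, with nonnegative coefficients, that is convex on $\R^n_+$. With exact line search, for every $x^0\in C$ and $\varepsilon\in(0,1]$, we have $G_k\le\varepsilon f^*$ for some
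\[
k\le c_d\Big(\frac n\varepsilon+n^2\ln^2(2n)\Big).
\]
If $x^0$ is the oracle's answer for the cost vector $(f(e^1),\dots,f(e^n))$, then $n^2$ can be replaced by $n$.
\end{theorem}
\begin{proof}
By Lemma~\ref{le:step} we may take $\beta=1/(2d^2)$. We will use the inequality
\begin{equation}\label{eq:absorb}
\omega\ln(4/\varepsilon)\le\omega^2+\ln^2(4/\varepsilon)\le\omega^2+c/\varepsilon .
\end{equation}
Let $\varphi_i:=f(e^i)$. For $q\in P$, \eqref{eq:euler} and convexity give
\begin{equation}\label{eq:vertex}
f(q)\le n^{d+1}f(q/n)\le n^d\sum_i\varphi_iq_i\le n^{d+1}\max_{i\in\supp q}\varphi_i .
\end{equation}
Each $x\in C$ dominates a convex combination of points of $P$, and the entries of $x$ that are smaller than $1/n$ add up to less than $1$. Therefore,
\begin{equation}\label{eq:round}
\text{for each }x\in C\text{ there is }q\in P\text{ with }q\le nx .
\end{equation}
Apply this to a minimizer of \eqref{eq:mp}. The resulting $q$ satisfies $\sum_i\varphi_iq_i\le f(q)\le n^{d+1}f^*$. By \eqref{eq:vertex}, the special starting point has $f(x^0)\le n^{2d+1}f^*$. The last statement of the theorem now follows from Theorem~\ref{th:main} and \eqref{eq:absorb}.

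For a general $x^0$, let $k_0$ be the first index with $f(x^{k_0})\le2f^*$. By Theorem~\ref{th:main} applied from $x^{k_0}$, and by \eqref{eq:absorb}, it suffices to prove that $k_0\le c_dn^2\ln^2(2n)$. Put $B:=2^{d+4}n^2$ and $A:=B^{d+1}$. Call $k$ {\it isolated} if no $\varphi_i$ lies in $[f(x^k)/A,\,Af(x^k)]$.

If $k<k_0$ is not isolated, then $h_k>f^*$ and $\varphi_i/(2A)\le h_k\le A\varphi_i$ for some $i$. These values are covered by at most $c\,n\ln A$ intervals $(\gamma,2\gamma]$ with $\gamma\ge f^*$. By \eqref{eq:N}, there are at most $c_dn^2\ln^2(2n)$ such indices.

Now let $k$ be isolated with $k+n<k_0$, and put $F:=f(x^k)$. Call a coordinate $i$ {\it heavy} if $\varphi_i>AF$; all other coordinates have $\varphi_i<F/A$. If $x\ge0$, $f(x)\le F$ and $i$ is heavy, then $x_i<1/B$, since otherwise $f(x)\ge f(e^i/B)\ge\varphi_i/A>F$. By \eqref{eq:round}, some $q\in P$ has no heavy coordinate in its support. With $\tau:=B/n$, \eqref{eq:euler} and \eqref{eq:vertex} give $f(\tau q)\le F$. Hence, for $l\ge k$, convexity yields
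\begin{equation}\label{eq:cheap}
\ip{g^l}{p^l}\le\ip{g^l}q\le\frac{f(x^l+\tau q)}\tau\le\frac{2^{d+1}}\tau f\Big(\frac{x^l+\tau q}2\Big)\le\frac F{8n}.
\end{equation}

We claim that one of $p^k,\dots,p^{k+n}$ has no heavy coordinate in its support. Suppose not. Then $\lambda_j<1/B$ for $k\le j\le k+n$, because $x^{j+1}\ge\lambda_jp^j$. Note that $(1-1/B)^{(n+1)(d+1)}\ge1/2$. Exactness of the line search and Lemma~\ref{le:basic} give, for these $j$,
\[
\ip{g^{j+1}}{p^j}=\ip{g^{j+1}}{x^{j+1}}\ge f(x^{j+1})\ge F/2 .
\]
Thus $g^{j+1}_{i_j}\ge F/(2n)$ for some $i_j\in\supp p^j$. By \eqref{eq:harnack}, $g^l_{i_j}\ge F/(4n)$ for $j<l\le k+n$, and then \eqref{eq:cheap} shows that $i_j\notin\supp p^l$. The $n+1$ coordinates $i_k,\dots,i_{k+n}$ are therefore distinct, which is impossible.

The claim, the inequality $f(x^{j+1})\le f(p^j)$ and \eqref{eq:vertex} provide a coordinate $i$ such that
\[
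f(x^{k+n+1})\le A\varphi_i<f(x^k).
\]
For each $i$, at most $n+1$ indices $k$ satisfy these inequalities. Hence at most $n(n+1)+n$ indices below $k_0$ are isolated, and the bound on $k_0$ follows.
\end{proof}

Finally, the gradient need not preserve the order if we accept a multiplicative logarithm and a constraint set inside the cone. In this case the count of \cite{GaKo} can be applied directly to the iterates. Consider the condition
\begin{description}
\item[(E)] $0\preceq_*\nabla f(y)\preceq_*s^d\nabla f(x)$ whenever $x,y\in\K$, $s\ge1$ and $x/s\preceq y\preceq sx$.
\end{description}
For instance, the function $\ip ax+\sqrt{1+b\|x\|^2}-1$ with $a\in\R^n_{++}$ and $b>0$, taken from \cite[Section 4]{FS}, satisfies {\bf (E)} on $\R^n_+$ with $d=2$.

\begin{theorem}\label{th:el}
Let $f$ be convex on $C$ and satisfy {\bf (E)} with $d\ge1$. Suppose that $C\subset\inte\K$, that $\nabla f(C)\subset\inte\K^*$, that $\K^*$ has a $\nu$-volume $V$, and that $x\preceq e^\omega y$ for all $x,y\in\mathcal L$. Then, for $\varepsilon\in(0,1]$, we have $G_k\le\varepsilon f^*$ for some
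\[
k\le\frac{c\,\nu d^2(1+\omega)}\beta\Big(\frac1\varepsilon+\ln\frac{f(x^0)}{f^*}\Big).
\]
\end{theorem}
\begin{proof}
Consider $N$ consecutive indices with $h_k\le2\gamma$ and $G_k\ge\gamma$. Their step sizes add up to at most $\Lambda:=2/\beta$. Since {\bf (E)} implies {\bf (M2)}, we have $\gamma\le\ip{g^k}{x^k}\le S:=2d(f^*+2\gamma)$. Put $\eta:=\gamma/(8dS)$ and $\theta:=(1-\eta)^{-d}\le1+\frac87d\eta$.

Let $\lambda_k\le\eta$. If $\lambda_kp^k\preceq\eta x^k$, then {\bf (E)} gives $g^k/\theta\preceq_*g^{k+1}\preceq_*\theta g^k$, and so
\[
\ip{g^{k+1}}{p^k-x^k}\le-G_k+2(\theta-1)S<-G_k/2,
\]
contrary to \eqref{eq:S2}. Hence some $y\in\K^*$ has $\ip y{\lambda_kp^k}>\eta\ip y{x^k}$. Now \eqref{eq:vol} for $\K^*$ yields $V(x^{k+1})\ge(1+\eta)(1-\lambda_k)^\nu V(x^k)$.

At most $\Lambda/\eta$ steps have $\lambda_k>\eta$. Each of them lowers $\ln V$ by at most $2\nu\lambda_k$ if $\lambda_k\le1/2$, and by at most $\nu\omega\le2\nu\omega\lambda_k$ otherwise. As $\ln V$ varies by at most $\nu\omega$ on $\mathcal L$,
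\[
(N-\Lambda/\eta)\ln(1+\eta)\le\nu\omega+2\nu(1+\omega)\Lambda .
\]
Thus $N\le c\,\nu d^2(1+\omega)(1+f^*/\gamma)/\beta$. Summing over $\gamma=2^i\varepsilon f^*$, as in Theorem~\ref{th:main}, finishes the proof.
\end{proof}

\section{Examples}\label{sec:ex}

We give two applications and then examine the limits of the results.

\subsection{Traffic assignment and quadratic programming}

Consider a directed network with $m$ links and $r$ origin--destination pairs. Pair $j$ has demand $D_j>0$, and $P_j\subset\{0,1\}^m$ is the set of incidence vectors of its simple paths. Link $e$ has latency $\ell_e$. The Wardrop equilibrium is found by solving \eqref{eq:mp} with
\[
f(x)=\sum_e\int_0^{x_e}\ell_e(t)\,dt,\qquad C=\sum_jD_j\conv P_j .
\]
The oracle sends each demand along one shortest path. With exact line search, Algorithm~\ref{alg} is the method of \cite{LMP}. The standard Bureau of Public Roads latencies have degree $d=4$.

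\begin{corollary}\label{co:traffic}
Let the latencies be polynomials of degree at most $d$ with nonnegative coefficients, and let $\varepsilon\in(0,1]$. For all coefficients, all demands and every starting flow, the algorithm with exact line search has $G_k\le\varepsilon f^*$ for some
\[
k\le c_d\Big(\frac m\varepsilon+(mr)^2\ln^2(2mr)\Big).
\]
\end{corollary}
\begin{proof}
The iterates are the images, under $(\xi^1,\dots,\xi^r)\mapsto\sum_jD_j\xi^j$, of Frank--Wolfe iterates for the function $f(\sum_jD_j\xi^j)$ on $\conv(P_1\times\dots\times P_r)$. By Theorem~\ref{th:strong} with $n=mr$ and $\varepsilon=1$, we have $f(x^k)\le2f^*$ after $c_d(mr)^2\ln^2(2mr)$ iterations.

From that iterate on, work in $\R^m$. A nonzero entry of $p^k$ is a sum of at most $r$ demands, so it lies in $[D_j,rD_j]$, where $D_j$ is its largest term. Thus {\bf (W2)} holds with $\nu=m$ and $\omega=r\ln(6mr)$. Apply Theorem~\ref{th:main} and \eqref{eq:absorb}.
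\end{proof}

The proof does not use the graph, so it applies to every nonatomic congestion game with such latencies. For quadratic programs, the cone can be built from the problem, and condition {\bf (B)} alone is enough.

\begin{corollary}\label{co:qp}
Let $f(x)=\frac12\ip x{Qx}+\ip ax$, with $Q$ symmetric positive semidefinite, satisfy {\bf (B)} on a closed convex set $C\subset\R^n$. No cone or sign of $f^*$ is prescribed. Put
\[
H(x,p):=\tfrac12\big(\ip x{Qp}+\ip a{x+p}\big),\qquad H_*:=\inf_{x,p\in C}H(x,p).
\]
With exact line search, $\limsup_{k}k\,(f(x^k)-f^*)\le c\,n\,(f^*-H_*)$. If $C=C_0+C_\infty$ with $C_0$ compact, as for every polyhedron, then $H_*=\min_{C_0\times C_0}H$ is finite.
\end{corollary}
\begin{proof}
The last statement follows from {\bf (B)}, the symmetry of $H$, and the identity $H(x,p+v)=H(x,p)+\frac12\ip{\nabla f(x)}v$.

For the bound, we may assume that $H_*$ is finite. Fix $b<H_*$ and let $\tilde f(x,t):=\frac12\ip x{Qx}+t\ip ax-bt^2$. On $C\times\{1\}$ this function equals $f-b$ and generates the same iterates. The closed cone $\K$ generated by $C\times\{1\}$ consists of the positive multiples of this set together with $C_\infty\times\{0\}$. For $x,p\in C$ and $0\ne v\in C_\infty$,
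\[
\ip{\nabla\tilde f(x,1)}{(p,1)}=2(H(x,p)-b)>0,\qquad\ip{\nabla\tilde f(x,1)}{(v,0)}=\ip{\nabla f(x)}v>0 .
\]
So $\K$ contains no line and $\nabla\tilde f(C\times\{1\})\subset\inte\K^*$. Being linear, $\nabla\tilde f$ satisfies {\bf (M1)} and {\bf (M2)} with $d=1$. By Lemma~\ref{le:vol} and Remark~\ref{re:omega}, {\bf (W1)} holds with $\nu\le n+1$. Theorem~\ref{th:main} gives an error of at most $\varepsilon(f^*-b)$ after $c\,n/\varepsilon+O(\ln(1/\varepsilon))$ iterations. Let $\varepsilon\to0$, and then $b\to H_*$.
\end{proof}

For a minimizer $x^*$ we have $f^*-H(x,p)\le-\frac12\ip{x-x^*}{Q(p-x^*)}$. Distant points of $C$ therefore enter this bound only through the obtuse angles that they form at $x^*$.

\subsection{Lower bounds}

The first example shows that both a structural assumption and a line search are needed.

\begin{example}
(a) Let $f(x)=\|x\|^2/2$ and $C=[-D,D]\times[1,\infty)$ with $D>2$, so that {\bf (A)} and {\bf (B)} hold. Start at $(0,2)$, use exact line search, and let the oracle return vertices. Step $k$ decreases $f$ by at least $\lambda_k^2(D-2)^2/2$, so $\sum_k\lambda_k^2\le3/(D-2)^2$. For $T\le(D-2)^2/12$ we get $\sum_{k<T}\lambda_k\le1/2$. Then $x^T_2\ge3/2$ and $f(x^T)>2f^*$.

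(b) Let $f(x)=x_1+4x_2+5x_3+Lx_3^2/2$, $C=\{x\ge0:x_1+x_2+x_3\ge1\}$ and $x^0=e^2$. The step size $\min\{1,G_k/(L\|p^k-x^k\|^2)\}$ used in \cite{FS} lowers $x_2$ by at most $3/(2L)$ per iteration. It needs at least $4L/9$ iterations to reach $f\le2f^*$.
\end{example}

Next we show that the leading term in Theorem~\ref{th:main}(i) is sharp for fixed $\beta$. The proof adapts the zigzag argument of Canon and Cullum \cite{CC} to a network of parallel links.

\begin{proposition}\label{pr:lower}
Let $n\ge2$ and $d\ge1$ be integers, let $0<\varepsilon\le\beta/64$, and put $\xi:=4\varepsilon/(d+1)$. Take
\[
f(x)=\sum_{i=1}^n\frac{x_i^{d+1}}{d+1}+2x_{n+1},\qquad C=\Big\{x\in\R^{n+1}_+:\sum_ix_i\ge n\Big\},\qquad x^0=(1-\xi,\dots,1-\xi,\xi n).
\]
If the oracle returns vertices and \eqref{eq:S1} holds, then $f(x^T)>(1+\varepsilon)f^*$ for all $T\le\beta nd^2/(2048\,\varepsilon)$.
\end{proposition}
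\begin{proof}
Linearizing $f$ at $(1,\dots,1,0)$ shows that $f^*=n/(d+1)$ and $f(x)-f^*\ge x_{n+1}$ on $C$. Also, $h_0\le2\xi n$. The entries of each iterate add up to $n$, so $u:=\min_{i\le n}x_i^k\le1$, and $p^k=ne^i$ for an index $i\le n$ attaining this minimum. Thus $x^T_{n+1}=\xi n\prod_{k<T}(1-\lambda_k)$.

By convexity of the power, $\ip{g^k}{x^k}\ge n(1-\xi)^{d+1}\ge3n/4$. If $u^d<1/2$, this gives $G_k\ge n/4$. If $u^d\ge1/2$, the second-order term in the $i$-th coordinate gives
\[
\lambda_kG_k\ge f(x^{k+1})-f(x^k)+\lambda_kG_k\ge\tfrac12du^{d-1}\lambda_k^2(n-u)^2\ge dn^2\lambda_k^2/16 .
\]
In both cases $\lambda_k\le\frac4n\big(\lambda_kG_k+\sqrt{\lambda_kG_k/d}\big)$. Since $\sum_k\lambda_kG_k\le2\xi n/\beta$, the Cauchy--Schwarz inequality yields
\[
\sum_{k<T}\lambda_k\le\frac{8\xi}\beta+4\sqrt{\frac{2T\xi}{\beta dn}}\le\frac12 .
\]
Hence $h_T\ge x^T_{n+1}\ge\xi n/2=2\varepsilon f^*$.
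\end{proof}

By Lemma~\ref{le:step}, after rescaling the variables, the terms $n/\varepsilon$ in Theorem~\ref{th:strong} and $m/\varepsilon$ in Corollary~\ref{co:traffic} are sharp as well.

The {\it fully corrective} variant \cite{Ho}, also called simplicial decomposition, takes for $x^{k+1}$ a minimizer of $f$ on $\conv\{x^0,p^0,\dots,p^k\}$. Each of its steps decreases $f$ at least as much as an exact Frank--Wolfe step from the same point. However, a corrective step can lower prices abruptly, which destroys \eqref{eq:harnack}. An exponential bound for exact termination is known for Wolfe's related minimum-norm-point method \cite{DHR}. The following one holds already at constant relative accuracy.

\begin{proposition}\label{pr:fc}
For each $s\ge1$ there are a series-parallel network with $5s+2$ links, one origin--destination pair, affine latencies with nonnegative coefficients, and a starting path, such that the fully corrective variant has $f(x^k)\ge3f^*$ for all $k\le4(2^s-1)$.
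\end{proposition}
\begin{proof}
Call a path {\it congestible} if it contains a link whose latency has slope $b_e>0$. Let $\mathcal S$ be a set of congestible paths and let $\tau\in(0,1]$. An {\it $(\mathcal S,\tau)$-flow} is a nonnegative combination of paths of $\mathcal S$ under which each path of $\mathcal S$ has latency at least $\tau$, with equality if the path is used. These flows are the minimizers of $f$ minus $\tau$ times the flow value. Hence they exist, and they all induce the same link latencies. A link with $b_e>0$ carries at most $1/b_e$, so the flow value is at most $\sum_{b_e>0}1/b_e$. Multiplying all slopes by one constant makes this sum as small as we wish without changing the induced latencies.

Say that a network has {\it type $(T,\alpha)$} if there are a non-congestible path $Z$ of latency $\alpha$, congestible paths $P_1,\dots,P_T$, and $\kappa>0$ such that, with $\mathcal S_j:=\{P_1,\dots,P_j\}$:
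\begin{description}
\item[(a)] for $\tau\in[\frac12+\alpha,1]$ and $0\le j<T$, the unique shortest path under an $(\mathcal S_j,\tau)$-flow is $P_{j+1}$, and its latency is at most $\alpha-\kappa$;
\item[(b)] for $\tau\in(\alpha,1]$, the unique shortest path under an $(\mathcal S_T,\tau)$-flow is $Z$.
\end{description}
Put $\eta:=1/(8s+4)$ and $\theta:=\eta/2$. A single link of constant latency $\eta$ has type $(0,\eta)$. From a network $\mathcal N$ of type $(T,\alpha)$, with $\eta\le\alpha\le\frac14-2\eta$, we build one of type $(2T+4,\alpha+2\eta)$.

Scale the slopes of $\mathcal N$ so that $\sum1/b_e\le\eta/2$, and let $\kappa':=\min\{\kappa/2,\theta\eta/6\}$. Connect three blocks in series: links $u_1$ and $z_1$ in parallel, links $u_2$ and $z_2$ in parallel, and $\mathcal N$ in parallel with a link $v$. The new latencies are
\[
\ell_{u_1}(t)=t,\qquad\ell_{u_2}(t)=\theta t,\qquad\ell_{z_1}=\ell_{z_2}=\eta,\qquad\ell_v(t)=\alpha-\kappa'+\theta t .
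\]
The new constant is $\kappa'$, the new non-congestible path is $z_1z_2Z$, and the new list is
\[
u_1u_2P_1,\dots,u_1u_2P_T,\quad u_1u_2v,\quad z_1u_2Z,\quad u_1z_2Z,\quad z_1z_2P_1,\dots,z_1z_2P_T,\quad z_1z_2v .
\]
Let $y_1,y_2$ be the latencies of $u_1,u_2$, and let $q$ be the flow on $v$. Flow along $Z$ affects no latency in $\mathcal N$. To check (a), let $\tau\in[\frac12+\alpha+2\eta,1]$ and let $\mathcal S$ be an initial segment of the list.

{\it Stage 1: $\mathcal S$ has $j\le T$ paths.} Then $y_1+y_2<\eta$, and $\mathcal N$ carries an $(\mathcal S_j,\tau-y_1-y_2)$-flow. The unique shortest path is $u_1u_2P_{j+1}$ if $j<T$, and $u_1u_2v$ if $j=T$. Its latency is less than $\alpha+\eta$.

{\it Stage 2: $\mathcal S$ ends with $u_1u_2v$.} Here $y_2=\theta y_1\le\eta/2$ and $q\le y_1\le q+\eta/2$. The latency of $u_1u_2v$ is at least $\tau$, so $(1+2\theta)y_1>2\eta$. Hence $y_1>\eta$ and $q\ge\eta/3$. The latency $\tau'$ of $v$ then lies in $(\alpha,1]$, and $\mathcal N$ carries an $(\mathcal S_T,\tau')$-flow. By (b), $Z$ is the unique shortest route through the third block. The next path is $z_1u_2Z$, of latency at most $\alpha+3\eta/2$.

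{\it Stage 3: $\mathcal S$ ends with $z_1u_2Z$.} Now $y_2\ge\tau-\alpha-\eta>\eta>\theta y_1$. Thus this path is used, and $y_2=\tau-\alpha-\eta$. The condition on $u_1u_2v$ becomes $y_1+\theta q\ge\eta+\kappa'$. As $y_1\le q+\eta/2$, it forces $q\ge\eta/3$, and so it holds with equality. Therefore $y_1\le\eta-\kappa'$. The third block is treated as in Stage 2. The next path is $u_1z_2Z$, of latency at most $\alpha+2\eta-\kappa'$.

{\it Stage 4: $\mathcal S$ contains $u_1z_2Z$ and $j\le T$ later paths.} Now $y_1,y_2\ge\tau-\alpha-\eta>1/2$, so no path beginning with $u_1u_2$ is used. Thus $q=0$, and $\mathcal N$ carries an $(\mathcal S_j,\tau-2\eta)$-flow. The unique shortest path is $z_1z_2P_{j+1}$ if $j<T$, and $z_1z_2v$ if $j=T$. Its latency is at most $\alpha+2\eta-\kappa'$.

To check (b), let $\mathcal S$ be the whole list and let $\tau\in(\alpha+2\eta,1]$. Then $y_1,y_2\ge\tau-\alpha-\eta>\eta$. Each listed path beginning with $u_1u_2$ is longer than its listed counterpart beginning with $z_1z_2$, and is therefore unused. So $\mathcal N$ carries an $(\mathcal S_T,\tau-2\eta)$-flow, and $v$ has latency at least $\tau-2\eta>\alpha$. The unique shortest path is $z_1z_2Z$.

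After $s$ steps we have a network with $5s+1$ links, of type $(T,1/4)$ with $T=4(2^s-1)$. Scale its slopes so that $\sum1/b_e\le1/4$, add a parallel link of constant latency $1$, and start with a unit demand on this link. An $(\mathcal S_k,1)$-flow, with the remaining demand on the new link, minimizes $f$ over the convex hull of $x^0,P_1,\dots,P_k$, and all such minimizers induce the same latencies. By (a) and induction, the oracle returns $P_1,\dots,P_T$ in this order. For $k\le T$ the new link contributes at least $3/4$ to the minimal value, whereas the path $Z$ shows that $f^*\le1/4$.
\end{proof}

\section{Conclusions}\label{sec:con}

For monotone problems over a cone, the speed of the classical Frank--Wolfe algorithm is governed by the cone and by the degree of the objective. The diameter and the Lipschitz constant do not appear in the leading term, and for traffic assignment the whole bound is free of numerical data. The line search is essential for this, and full correction can destroy it. We have not determined the best additive terms, or the best dependence on $d$ for exact line search. We also do not know whether the away-step and pairwise variants are width-independent.

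\begin{thebibliography}{99}\small
\bibitem{Azar} Y. Azar et al. Online algorithms for covering and packing problems with convex objectives. In {\it Proc. 57th IEEE FOCS}, 2016.
\bibitem{BR} D. Bienstock and O. Raskina. Asymptotic analysis of the flow deviation method for the maximum concurrent flow problem. {\it Math. Program.}, 91:479--492, 2002.
\bibitem{Braun} G. Braun, A. Carderera, C. W. Combettes, H. Hassani, A. Karbasi, A. Mokhtari and S. Pokutta. Conditional gradient methods. arXiv:2211.14103.
\bibitem{CC} M. D. Canon and C. D. Cullum. A tight upper bound on the rate of convergence of Frank--Wolfe algorithm. {\it SIAM J. Control}, 6:509--516, 1968.
\bibitem{DHR} J. A. De Loera, J. Haddock and L. Rademacher. The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. {\it SIAM J. Comput.}, 49:138--169, 2020.
\bibitem{DLU} R. D\'iaz Mill\'an, T. T. Lu and J. Ugon. Conditional gradient methods on unbounded feasible regions. arXiv:2607.25594.
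\bibitem{FS} O. P. Ferreira and W. S. Sosa. On the Frank--Wolfe algorithm for non-compact constrained optimization problems. arXiv:2101.08830.
\bibitem{FRV} S. Fischer, H. R\"acke and B. V\"ocking. Fast convergence to Wardrop equilibria by adaptive sampling methods. {\it SIAM J. Comput.}, 39:3700--3735, 2010.
\bibitem{FW} M. Frank and P. Wolfe. An algorithm for quadratic programming. {\it Naval Res. Logist. Quart.}, 3:95--110, 1956.
\bibitem{GaKo} N. Garg and J. K\"onemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. {\it SIAM J. Comput.}, 37:630--652, 2007.
\bibitem{GrKh} M. D. Grigoriadis and L. G. Khachiyan. Coordination complexity of parallel price-directive decomposition. {\it Math. Oper. Res.}, 21:321--340, 1996.
\bibitem{Gu} O. G\"uler. Barrier functions in interior point methods. {\it Math. Oper. Res.}, 21:860--885, 1996.
\bibitem{HWP} J. Halbey, K. Welzel and S. Pokutta. Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315.
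\bibitem{Ho} C. A. Holloway. An extension of the Frank and Wolfe method of feasible directions. {\it Math. Program.}, 6:14--27, 1974.
\bibitem{Jaggi} M. Jaggi. Revisiting Frank--Wolfe: projection-free sparse convex optimization. In {\it Proc. 30th ICML}, pages 427--435, 2013.
\bibitem{Kh} L. G. Khachiyan. Rounding of polytopes in the real number model of computation. {\it Math. Oper. Res.}, 21:307--320, 1996.
\bibitem{LMP} L. J. LeBlanc, E. K. Morlok and W. P. Pierskalla. An efficient approach to solving the road network equilibrium traffic assignment problem. {\it Transportation Res.}, 9:309--318, 1975.
\bibitem{LP} E. S. Levitin and B. T. Polyak. Constrained minimization methods. {\it USSR Comput. Math. Math. Phys.}, 6(5):1--50, 1966.
\bibitem{WLM} H. Wang, H. Lu and R. Mazumder. Frank--Wolfe methods with an unbounded feasible region and applications to structured learning. {\it SIAM J. Optim.}, 32:2938--2968, 2022.
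\bibitem{ZF} R. Zhao and R. M. Freund. Analysis of the Frank--Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier. arXiv:2010.08999.
\end{thebibliography}

\end{document}
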